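\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sep}{\operatorname{sep}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The Complexity of Variable Partitioning for Parallel Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large kernel machines can be trained by splitting the dual variables into blocks and minimizing over the blocks in parallel. The worst-case number of communication rounds is proportional to a condition number $\kappa$ that depends on the partition, yet partitions are chosen by heuristics such as kmeans. In this paper, we determine how close an efficient algorithm can come to the value $\kappa^*$ of the best partition: a polylogarithmic power of $\kappa^*$ is achievable, and it is necessary. For any positive definite matrix, we compute in polynomial time one hierarchy of partitions that competes with all partitions at once. For blocks of size $b$ it attains $(2\kappa^*)^{O(\log^2 b)}$, however large or ill-conditioned the matrix is. Conversely, no polynomial-time algorithm attains $(n\kappa^*)^{o(\log n/\log\log n)}$ on $n$ variables unless NP has $n^{O(\log\log n)}$-time algorithms. The hardness extends to ordinary regularized problems. For example, for Gaussian kernel ridge regression on two machines with unit ridge, every partition has $\kappa\le n+1$, and it is NP-hard to find a balanced one with $\kappa<n^{1-\epsilon}$ even when one with $\kappa\le n^{\epsilon}$ exists.
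\end{abstract}

\section{Introduction}
\label{sec:intro}
Kernel SVM, kernel logistic regression and kernel ridge regression all lead to optimization problems with a dense $n\times n$ matrix $Q$. A standard way to distribute such a problem is to give each machine a block of variables and to replace $Q$, within each iteration, by its block-diagonal part $\bar Q$. Hsieh, Si and Dhillon~\cite{HSD16} developed this approach for kernel machines under the name Parallel Block Minimization (PBM). For linear systems it is block Jacobi preconditioning.

The main design choice is the partition. The authors of~\cite{HSD16} proposed to make $\|Q-\bar Q\|_F$ small by clustering the data with kmeans, and they observed much faster convergence than with a random partition. Their convergence theorem does not distinguish the two. To our knowledge, no partitioning method, in machine learning or in numerical linear algebra, comes with a guarantee relative to the best partition.

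In this paper, we ask how good a partition can be found in polynomial time. We measure a partition by the condition number $\kappa$ of $Q$ relative to $\bar Q$, which determines the worst-case rate of PBM over all convex losses. We write $\kappa^*$ for the best value under the given limits on block size.

Our contributions are as follows:
\begin{enumerate}
\item We give a polynomial-time agglomerative algorithm that achieves $\kappa\le(2\kappa^*)^{O(\log^2b)}$ for blocks of size $b$. The bound does not involve $n$ or the spectrum of $Q$. One run serves every number of machines, every loss and every labeling.
\item We prove that an exponent of order $\log n/\log\log n$ is unavoidable under a standard complexity assumption. This holds for the Gaussian kernel on two machines, even if the algorithm may put $90\%$ of the data in one block.
\item For the Gaussian kernel with unit ridge, we prove that it is NP-hard to approximate $\kappa^*$ within $n^{1-\epsilon}$. In the worst case, no efficient method has an essentially better ratio than an arbitrary bisection.
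\item We locate kmeans in this picture. For Mat\'ern kernels on a grid, a geometric cut is optimal up to a constant. On a simple planar data set, both kmeans and the Frobenius criterion lose a factor $\Omega(n^2)$.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the problem. The algorithm is described in Section~\ref{sec:proposed} and analyzed in Section~\ref{sec:convergence}. Section~\ref{sec:hardness} contains the hardness results, and Section~\ref{sec:conclude} lists what remains open.

\section{Related Work}
\label{sec:related}
{\bf Distributed block coordinate descent. }
Convergence rates for block-diagonal methods with a given partition appear in~\cite{Jaggi14,HSD16,LC20}. Block Jacobi preconditioning is also used in recent large-scale kernel solvers~\cite{Bloks26}. Mendler-D\"unner and Lucchi~\cite{ML20} analyze random repartitioning, and they remark that a good fixed partition could be combinatorially hard to discover. Theorem~\ref{thm:hard} proves this in a strong form.

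{\bf Partitioning heuristics. }
Clustering is used for kernel machines in~\cite{HSD14,HSD16}. For sparse systems, blocks are grown around large entries~\cite{OS90} or obtained from a spectral surrogate for the coupling between blocks~\cite{VSS14}. DiPaolo and Gu~\cite{DG19} select a preconditioner from an explicit list of candidates. A closely related question arises when blocking a Gibbs sampler~\cite{RS97}.

{\bf Optimal preconditioning. }
For a given partition into $k$ blocks, $\bar Q$ is within a factor $k$ of the best block-diagonal preconditioner. This is due to Demmel~\cite{Demmel83}, who also relates the condition number to norms of projections; our Lemma~\ref{lem:sign} is a version of that relation. Near-optimal preconditioners from a given convex family can be found by semidefinite programming~\cite{JLM23}. Neither result chooses the partition.

{\bf Techniques we build on. }
The halving argument in Lemma~\ref{lem:isolate} adapts partial identification, due to Wigderson and Yehudayoff~\cite{WY12}, to tests with fractional values. Our reduction uses the long code~\cite{BGS98}, folding over a linear subspace~\cite{GKS10,GRSW12}, and decoding through small fixing sets as in promise constraint satisfaction~\cite{BG18}. The closest hardness result we know concerns fitting {\em given} labels by polynomial thresholds~\cite{BGS18}; here we must exclude all balanced labelings at once. The grading of wide kernels by polynomial degree is known from the flat limit~\cite{BU21}.

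{\bf What is new. }
We relax a cut to a bounded vector that acts by entrywise multiplication. Such vectors can be multiplied together, and this replaces rounding, which an ill-conditioned matrix would not tolerate. The same structure links partitioning to the degree of Boolean functions and yields the lower bounds.

\section{Problem Setup}
\label{sec:setup}
We consider the problem
\begin{equation}
\min_{\alpha\in\R^n} f(\alpha):=\tfrac12\alpha^TQ\alpha+g(\alpha),\qquad g(\alpha)=\sum\nolimits_i g_i(\alpha_i),
\label{eq:main}
\end{equation}
where $Q$ is positive definite and each $g_i$ is closed, proper and convex. For a kernel matrix $K$, the duals of SVM and logistic regression without bias have $Q_{ij}=y_iy_jK_{ij}$. Kernel ridge regression has $Q=K+\lambda I$ and linear $g$. The Gaussian kernel is $K_{ij}=e^{-\gamma\|x_i-x_j\|^2}$. We write $\|c\|_Q^2=c^TQc$, and $c_S$ is the vector $c$ with its entries outside $S$ set to zero. Products of vectors are entrywise, and logarithms have base $2$.

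Let $\cP$ be a partition of $\{1,\dots,n\}$, and let $\bar Q$ keep the entries of $Q$ inside the blocks of $\cP$. In one communication round, PBM computes the minimizer $d$ of
\[
h(d)=\alpha^TQd+\tfrac12d^T\bar Qd+g(\alpha+d)-g(\alpha),
\]
which separates over the blocks. It then moves to $\alpha+\beta d$, with $\beta$ chosen by line search. Let $\mu$ and $\nu$ be the smallest and largest eigenvalues of $\bar Q^{-1}Q$, and define
\[
\kappa(\cP)=\nu/\mu .
\]
The two quadratic forms agree on vectors supported in one block, so $\mu\le1\le\nu$. Diagonal scaling of $Q$ does not change $\kappa(\cP)$, so the labels $y_i=\pm1$ play no role. The following standard fact shows that $\kappa$ is the right objective.

\begin{proposition}
\label{prop:rate}
With exact line search, each round of PBM multiplies $f(\alpha)-f(\alpha^*)$ by at most $1-1/\kappa$, for every $g$. For some linear $g$, starting at $\alpha=0$, each round multiplies it by exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^2\ge1-4/\kappa$.
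\end{proposition}
\begin{proof}
Convexity of $g$ and $\mu\bar Q\preceq Q$ give $h(d)\le h(\mu(\alpha^*-\alpha))\le-\mu(f(\alpha)-f(\alpha^*))$. Convexity and $Q\preceq\nu\bar Q$ give $f(\alpha+d/\nu)-f(\alpha)\le h(d)/\nu$. This proves the first claim. For linear $g$, PBM is steepest descent on $\bar Q^{-1/2}Q\bar Q^{-1/2}$. If $\kappa>1$, let the initial gradient be the sum of unit eigenvectors for $\mu$ and $\nu$. Every step size is then $2/(\mu+\nu)$, and both components shrink in absolute value by the factor $(\nu-\mu)/(\nu+\mu)$.
\end{proof}

The {\em variable partitioning problem} is to minimize $\kappa(\cP)$ over partitions into at most $k$ blocks of size at most $b$. We denote its value by $\kappa^*$. A {\em bisection} has two blocks of size $n/2$.

\section{Proposed Algorithm}
\label{sec:proposed}
We first express $\kappa$ through a norm on $\R^n$. We then examine geometric clustering, and finally use the norm to define the algorithm.

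\subsection{Measuring a Cut}
For $\chi\in\R^n$, let $\Lambda_\chi=\operatorname{diag}(\chi)$ and
\[
N(\chi)=\max_{c\ne0}\frac{\|\chi c\|_Q}{\|c\|_Q}=\|Q^{1/2}\Lambda_\chi Q^{-1/2}\|_2 .
\]
Then $N$ is a norm, $N(\one)=1$, and $N(\chi\chi')\le N(\chi)N(\chi')$. Let $\omega(\cP)$ be the maximum of $N(\sigma)^2$ over all $\sigma\in\{\pm1\}^n$ that are constant on the blocks of $\cP$. Merging blocks cannot increase $\omega$.

\begin{lemma}
\label{lem:sign}
We have $\omega(\cP)\le\kappa(\cP)\le\omega(\cP)^2$. For two blocks, $\kappa(\cP)=\omega(\cP)$.
\end{lemma}
\begin{proof}
For $\sigma$ as above, $\Lambda_\sigma Q\Lambda_\sigma\preceq\nu\Lambda_\sigma\bar Q\Lambda_\sigma=\nu\bar Q\preceq\kappa Q$, so $\omega\le\kappa$. Next, $\Lambda_\sigma Q\Lambda_\sigma\preceq\omega Q$, and conjugating by $\Lambda_\sigma$ gives $Q\preceq\omega\Lambda_\sigma Q\L_\sigma$, where $\L_\sigma=\Lambda_\sigma$. Averaging over independent uniform signs on the blocks gives $Q/\omega\preceq\bar Q\preceq\omega Q$.

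For two blocks with opposite signs, $\Lambda_\sigma Q\Lambda_\sigma=2\bar Q-Q$. The spectrum of $\bar Q^{-1}Q$ is therefore symmetric about $1$, and $N(\sigma)^2=(2-\mu)/\mu=\kappa$.
\end{proof}

The proof of $\omega\le\kappa$ works with any positive definite block-diagonal matrix in place of $\bar Q$. Hence the lower bounds of Section~\ref{sec:hardness} apply to all block-diagonal preconditioners.

\subsection{Partitioning by kmeans}
On regular data a geometric cut is the best possible, which supports the choice made in~\cite{HSD16}. The proof is in Appendix~\ref{app:grid}.

\begin{proposition}
\label{prop:grid}
Fix a kernel whose reproducing kernel Hilbert space is $H^\ell(\R^d)$ with an equivalent norm, for an integer $\ell>d/2$, such as the Mat\'ern kernel of smoothness $\ell-d/2$. Let $Q$ be its matrix on the grid $\{1/m,\dots,1\}^d$, with $m$ even. Then every bisection has $\kappa=\Omega(m^{2\ell-1})$, and bisection along a coordinate has $\kappa=O(m^{2\ell-1})$. A uniformly random bisection has $\kappa=\Theta(m^{2\ell})$ with high probability.
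\end{proposition}

On other data, a good partition need not consist of compact clusters.

\begin{lemma}
\label{lem:planes}
Let $Q=K+\lambda I$ with $K$ Gaussian and $\lambda\ge0$. If the data lie on two parallel hyperplanes at distance $w$, the corresponding partition has $\kappa\le2/(1-e^{-\gamma w^2})$.
\end{lemma}
\begin{proof}
Let $q=e^{-\gamma w^2}$, and let $K'\succeq0$ be the Gaussian matrix of the points projected onto one hyperplane. Then $K=qK'+(1-q)\bar K$, so $\mu\ge1-q$. For two blocks, $\nu\le2$.
\end{proof}

For example, take $\gamma=1$, $\lambda=0$, and the points $(40j/n,0)$ and $(40j/n,1)$ for $j=1,\dots,n/2$, with $4$ dividing $n$. Separating the two lines gives $\kappa<4$. Every other two-block partition separates two points $i,i'$ at distance $40/n$, and the test vector $e_i-e_{i'}$ shows that $\kappa\ge(n/40)^2$.

Both usual criteria reject the good partition for large $n$. The quantity $(40/n)^2\|Q-\bar Q\|_F^2$ is a Riemann sum. Its limit is about $6.6$ for the two lines and about $1.1$ for the vertical bisection. The kmeans cost per point tends to about $33.3$ and $8.6$, respectively.

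\subsection{Merging by Separation Cost}
For distinct blocks $A,B$ of a partition $\cP$, define the {\em separation cost}
\begin{equation}
\sep_{\cP}(A,B)=\min\big\{N(\chi):\ \chi\in[-1,1]^n\text{ constant on the blocks of }\cP,\ \ \chi|_A=1,\ \ \chi|_B=-1\big\}.
\label{eq:sep}
\end{equation}
This is a convex relaxation of the cheapest cut between $A$ and $B$. Algorithm~\ref{alg:merge} repeatedly merges the pair that is most expensive to separate. It never rounds a solution of~\eqref{eq:sep}.

\begin{algorithm}[tbh]
\DontPrintSemicolon
\caption{Agglomerative partitioning by separation cost\label{alg:merge}}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A rational positive definite matrix $Q\in\R^{n\times n}$.}
\Output{Nested partitions $\cP_0,\dots,\cP_{n-1}$.}
Let $\cP_0$ be the partition into singletons.\;
\For{$t=0,\dots,n-2$}{
For each pair $A,B\in\cP_t$, compute an estimate in $[\sep_{\cP_t}(A,B),\,2\sep_{\cP_t}(A,B)]$.\;
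Obtain $\cP_{t+1}$ by merging a pair with the largest estimate.\;
}
\end{algorithm}

{\bf Summary: Computational Cost. }
The algorithm solves $O(n^3)$ instances of~\eqref{eq:sep}. Each minimizes a convex function over a box. On that box the function is at least $1$ and is $\sqrt{\operatorname{cond}(Q)}$-Lipschitz in the maximum norm. The ellipsoid method~\cite{GLS88} therefore gives each estimate in time polynomial in the bit length of $Q$. This costs more than training a single model, and we do not propose it as a practical preprocessing step.

\section{Convergence Analysis}
\label{sec:convergence}
In this section we compare the partitions of Algorithm~\ref{alg:merge} with an arbitrary partition $\cP^*$. Merges inside the blocks of $\cP^*$ do no harm. We show that when the algorithm first merges across $\cP^*$, its current partition is already good.

\begin{definition}
A partition $\cP$ is {\em $M$-separated}, for $M\ge1$, if $\sep_{\cP}(A,B)\le M$ for all distinct $A,B\in\cP$.
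\end{definition}

This condition concerns only pairs of blocks, and it leaves the values of $\chi$ on the other blocks unspecified. Nevertheless, it rules out strong cancellation among many blocks.

\begin{lemma}
\label{lem:isolate}
Let $\cP$ be $M$-separated, and let $c$ be supported on at most $b$ of its blocks, where $b\ge2$. Set $p=\lceil2\log(2b)\rceil$. Then
\[
\max_{B\in\cP}\|c_B\|_Q\le\Gamma\,\|c\|_Q,\qquad\text{where }\ \Gamma=2\,(2bM^p)^{2\log b}.
\]
\end{lemma}
\begin{proof}
Assume $c\ne0$, and define
\[
W(c)=\max_B\|c_B\|_Q,\qquad \Phi(c)=\sum_B\big(\|c_B\|_Q/W(c)\big)^{1/p}\in[1,b].
\]
Let $A$ and $A'$ be the blocks with the largest and second largest values of $\|c_B\|_Q$. Call $c$ {\em dominated} if it has only one nonzero block or if $\|c_{A'}\|_Q\le W(c)/(2b)$. For such $c$, the triangle inequality gives $\|c\|_Q\ge W(c)/2$.

Suppose that $c$ is not dominated. Let $\chi$ attain $\sep_{\cP}(A,A')$, and put $\psi_\pm=(\one\pm\chi)/2$. These two vectors are nonnegative and constant on blocks. They sum to $\one$, and $N(\psi_\pm)\le M$. Define $c^\pm=\psi_\pm^p\,c$. For every block $B$,
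\[
\|c^+_B\|_Q^{1/p}+\|c^-_B\|_Q^{1/p}=\|c_B\|_Q^{1/p}.
\]
So one of $c^+,c^-$, which we call $c'$, satisfies $\sum_B\|c'_B\|_Q^{1/p}\le\frac12\sum_B\|c_B\|_Q^{1/p}$. Since $c^+_A=c_A$ and $c^-_{A'}=c_{A'}$, in either case
\begin{equation}
W(c')\ge\frac{W(c)}{2b},\qquad \|c'\|_Q\le M^p\|c\|_Q,\qquad
\Phi(c')\le\frac{(2b)^{1/p}}{2}\,\Phi(c)\le\frac{\Phi(c)}{\sqrt2}.
\label{eq:step}
\end{equation}
The vector $c'$ is nonzero and its support lies in that of $c$, so the step can be repeated. Since $1\le\Phi\le b$, we reach a dominated vector $\tilde c$ after $T\le2\log b$ steps. By~\eqref{eq:step},
\[
(2b)^{-T}W(c)\le W(\tilde c)\le2\|\tilde c\|_Q\le2M^{pT}\|c\|_Q.\qedhere
\]
\end{proof}

We can now prove the guarantee for Algorithm~\ref{alg:merge}.

\begin{theorem}
\label{thm:alg}
Let $\cP^*$ be any partition with blocks of size at most $b$, where $b\ge2$. Then some $\cP_t$ refines $\cP^*$ and has the following property: $\cP_t$, and every partition obtained from it by merging blocks, satisfies
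\[
\kappa\le\big(2\kappa(\cP^*)\big)^{O(\log^2b)}.
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
The claim is trivial if $\cP^*$ has one block. Otherwise, let $\cP_t$ be the last partition in the sequence that refines $\cP^*$. The next merge joins blocks $A,B$ that lie in different blocks of $\cP^*$.

Consider the vector that is $1$ on the block of $\cP^*$ containing $A$ and $-1$ elsewhere. It is feasible in~\eqref{eq:sep}, so $\sep_{\cP_t}(A,B)\le\sqrt{\kappa(\cP^*)}$ by Lemma~\ref{lem:sign}. This pair had the largest estimate. Hence $\cP_t$ is $M$-separated with $M=2\sqrt{\kappa(\cP^*)}$.

Let $\sigma$ be a sign vector that is constant on the blocks of $\cP_t$, and let $c\in\R^n$. Each $S\in\cP^*$ is a union of at most $b$ blocks of $\cP_t$. Lemma~\ref{lem:isolate} and the triangle inequality give $\|\sigma c_S\|_Q\le b\Gamma\|c_S\|_Q$. With $\mu^*,\nu^*$ the extreme eigenvalues for $\cP^*$, we obtain
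\[
\|\sigma c\|_Q^2\le\nu^*\sum_{S\in\cP^*}\|\sigma c_S\|_Q^2
\le\nu^*b^2\Gamma^2\sum_{S\in\cP^*}\|c_S\|_Q^2
\le\frac{\nu^*}{\mu^*}\,b^2\Gamma^2\|c\|_Q^2 .
\]
Thus $\omega(\cP_t)\le\kappa(\cP^*)b^2\Gamma^2=(2\kappa(\cP^*))^{O(\log^2b)}$. Merging does not increase $\omega$, and $\kappa\le\omega^2$.
\end{proof}

\begin{corollary}
\label{cor:rounds}
Fix $\theta>0$. Given $Q$, $k$ and $b\ge\max(2,n/k)$, one can find in polynomial time a partition into at most $k$ blocks of size at most $(1+\theta)b$ on which PBM reduces the objective gap by a factor $\epsilon$ in
\[
(2\kappa^*)^{O(\log^2b)}\log(1/\epsilon)
\]
rounds, for every $g$. If $k$ is fixed, the blocks can be taken of size at most $b$.
\end{corollary}
\begin{proof}
For each $t$, assign the blocks of $\cP_t$ to $k$ machines so that the largest load is within a factor $1+\theta$ of the minimum. This takes polynomial time~\cite{HS87}, and for fixed $k$ the exact minimum is found by dynamic programming. Return the assignment for the last $t$ that meets the size limit. The level supplied by Theorem~\ref{thm:alg} for an optimal $\cP^*$ meets the limit, because it refines $\cP^*$. So the output is obtained from that level by merging blocks. Apply Theorem~\ref{thm:alg} and Proposition~\ref{prop:rate}.
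\end{proof}

Note that no hierarchy can satisfy Theorem~\ref{thm:alg} with exponent $o(\log b)$, whatever its running time. Let $Q$ be the $m$-th tensor power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$, which is the Gaussian matrix of a cube. Each of the $m$ coordinate bisections has $\kappa=\kappa_0:=(1+q)/(1-q)$. The finest of the levels that serve them refines all of them, so it consists of singletons and has $\kappa=\kappa_0^m$.

\section{Hardness Results}
\label{sec:hardness}
We now show that nearly the same exponent is needed to compute even a single partition. Call a partition {\em admissible} if every block has at most $0.9n$ elements. In this section $\kappa^*$ is the best value of an exact bisection.

\begin{theorem}
\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\epsilon>0$. Given rational points and $\gamma$, let $Q=K+I$ with $K$ Gaussian. It is NP-hard to distinguish the case $\kappa^*\le n^\epsilon$ from the case in which every admissible partition has $\kappa\ge n^{1-\epsilon}$.
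\end{enumerate}
For the next two parts, assume that 3SAT formulas of size $s$ cannot be decided in time $s^{O(\log\log s)}$.
\begin{enumerate}
\item[(b)] There is $c>0$ such that no polynomial-time algorithm always finds an admissible partition with $\kappa\le(n\kappa^*)^{c\log n/\log\log n}$. This holds for $Q=K+\lambda I$ with $K$ Gaussian.
\item[(c)] For every integer $a\ge1$ there is $a'$ such that no polynomial-time algorithm finds an admissible partition with $\kappa\le n^a$ for all positive definite $Q$ with $\kappa^*\le(\log n)^{a'}$.
\end{enumerate}
\end{theorem}

Part (a) is essentially the largest possible gap. Indeed $I\preceq Q\preceq(n+1)I$, so every bisection has $\kappa\le n+1$ by Lemma~\ref{lem:sign}.

All three parts rest on one geometric statement. It is hard to tell whether a point set lies on two parallel hyperplanes, or whether no low-degree polynomial is even close to a balanced sign pattern on it. Call $\sigma\in\{\pm1\}^n$ {\em balanced} if each sign occurs at least $n/10$ times. The following lemma is proved in Appendix~\ref{app:geometry}.

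\begin{lemma}
\label{lem:geometry}
There is an absolute integer constant $C$ with the following property. Given a 3SAT formula of size $s$ and an integer $D\ge2$, one can compute an integer $n_0\le s^{C\log D}D^{CD}$ and, for any multiple $n$ of $n_0$, rational points $x_1,\dots,x_n$ in a Euclidean unit ball, in time polynomial in $n$ and $s^{\log D}$, such that:
\begin{enumerate}
\item[(i)] If the formula is satisfiable, there is $z$ with $\|z\|^2\le n_0$ such that $z^Tx_i=1$ for half of the points and $z^Tx_i=-1$ for the other half.
\item[(ii)] Otherwise, every balanced $\sigma$ and every polynomial $P$ of degree at most $D$ satisfy $\sum_i(\sigma_i-P(x_i))^2>\eta n$, where $\eta=D^{-CD}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Every admissible partition has a balanced $\sigma$ that is constant on its blocks. To see this, take a block of size at least $n/10$ if there is one, and otherwise add blocks until their total size first reaches $n/10$. By Lemma~\ref{lem:sign}, this $\sigma$ satisfies
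\begin{equation}
\Lambda_\sigma Q\Lambda_\sigma\preceq\kappa Q.
\label{eq:conj}
\end{equation}

{\bf The Gaussian instance. }
Take the points of Lemma~\ref{lem:geometry} and an integer $\tau\ge2$. Set $\gamma=1/(2\tau)$, $\lambda=n\tau^{-(D+1)}$ and $Q=K+\lambda I$. In case (i) the two hyperplanes have squared distance at least $4/n_0$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, Lemma~\ref{lem:planes} gives
\begin{equation}
\kappa^*\le2\tau n_0.
\label{eq:yes}
\end{equation}

In case (ii), put $v_i=e^{-\gamma\|x_i\|^2}$ and expand $K=\sum_{j\ge0}K_j$, where
\[
(K_j)_{il}=v_iv_l\,(2\gamma\,x_i^Tx_l)^j/j!\,.
\]
Each $K_j$ is positive semidefinite. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{(v_iP(x_i))_i:\deg P\le D\}$. Then $\Pi K_j=0$ for $j\le D$. Also, $\sum_{j>D}(K_j)_{ii}$ is the probability that a Poisson variable with mean $2\gamma\|x_i\|^2\le1/\tau$ exceeds $D$. This is at most $\tau^{-(D+1)}$. Bounding the norm of $\sum_{j>D}K_j$ by its trace gives
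\[
\|\Pi Q\Pi\|_2\le n\tau^{-(D+1)}+\lambda=2\lambda.
\]
Since $vv^T=K_0\preceq Q$, inequality~\eqref{eq:conj} gives $(\sigma v)(\sigma v)^T\preceq\kappa Q$. Hence $\|\Pi(\sigma v)\|^2\le2\lambda\kappa$. As $v_i^2\ge e^{-1/\tau}\ge1/2$, some $P$ of degree at most $D$ has $\sum_i(\sigma_i-P(x_i))^2\le4\lambda\kappa$. By (ii), every admissible partition therefore has
\begin{equation}
\kappa>\eta\,\tau^{D+1}/4.
\label{eq:no}
\end{equation}

{\bf Part (a). }
Fix $D\ge2$ with $2/(D+1)\le\epsilon$. Take $\tau=4n_0/\eta$ and $n=\tau^{D+1}$. Then $n$ is a multiple of $n_0$ and is polynomial in $s$, and $\lambda=1$. The bounds~\eqref{eq:yes} and~\eqref{eq:no} give $\kappa^*\le\tau^2\le n^\epsilon$ and $\kappa>\tau^D\ge n^{1-\epsilon}$, respectively.

{\bf Part (b). }
Take $D=\lceil\log s\rceil$, so that $n_0\le D^{2CD}$. Choose a multiple $n$ of $n_0$ in $[D^{2CD},2D^{2CD}]$. Then
\[
n=s^{O(\log\log s)},\qquad D=\Theta(\log n/\log\log n),\qquad\eta\ge1/n.
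\]
With $\tau=n$, case (i) gives $n\kappa^*\le2n^3$, and case (ii) gives $\kappa>n^D/4$. An algorithm with exponent at most $D/5$ would return $\kappa\le n^{4D/5}$ in case (i). We can estimate $\kappa$ of the returned partition in polynomial time, so this would decide the formula.

{\bf Part (c). }
Keep $D$ and $n$ from part (b). For $0\le j\le D$, let $V_j=\{(P(x_i))_i:\deg P\le j\}$, and put $V_{-1}=\{0\}$ and $V_{D+1}=\R^n$. A basis of $V_j$ is found among the products of a basis of $V_{j-1}$ with the coordinates and the constant, so all of these spaces are computable in polynomial time. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, and set
\[
Q=\sum_{j=0}^{D+1}\tau^{-j}\Pi_j .
\]

In case (i), let $\sigma_i=z^Tx_i$. The matrix $\Lambda_\sigma$ is symmetric and maps $V_j$ into $V_{j+1}$, so $\Pi_l\Lambda_\sigma\Pi_j=0$ whenever $|l-j|>1$. Each of its three nonzero block diagonals has norm at most $1$. Conjugation by $Q^{1/2}$ scales them by $\tau^{-1/2}$, $1$ and $\tau^{1/2}$. By Lemma~\ref{lem:sign}, $\kappa^*\le N(\sigma)^2\le9\tau$.

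In case (ii), we have $Q\succeq\Pi_0=\one\one^T/n$, so~\eqref{eq:conj} gives $\sigma\sigma^T/n\preceq\kappa Q$. Hence
\[
\eta<\|\Pi_{D+1}\sigma\|^2/n\le\kappa\,\tau^{-(D+1)}.
\]
Choose $\tau=D^{2C(a+2)}$. Then $9\tau\le(\log n)^{a'}$ for a suitable $a'$, while $\eta\tau^{D+1}\ge(n/2)^{a+2}/n\ge2n^a$ for large $n$. The formula can again be decided.
\end{proof}

\section{Conclusion}
\label{sec:conclude}
The best partition for parallel block minimization can be approximated in polynomial time up to a polylogarithmic power of its condition number, and such a power is necessary. For Gaussian kernel ridge regression with unit ridge, no nontrivial polynomial ratio is possible unless $\mathrm P=\mathrm{NP}$. We have not closed the gap between the exponents $\log n/\log\log n$ and $\log^2n$. Our lower bounds concern one fixed partition into disjoint blocks, in high dimension, with the worst right-hand side. They leave open what can be achieved with overlapping or changing blocks.

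\appendix

\section{Proof of Lemma~\ref{lem:geometry}}
\label{app:geometry}
We use two published results.

{\bf Label cover~\cite{ALMSS98,Raz98}. }
There is $c_0>0$ such that, for every $r\ge1$, a 3SAT formula of size $s$ can be converted in time $s^{O(r)}$ into a bipartite graph $(U,V,E)$ and maps $\pi_e:[R]\to[R]$ for $e\in E$. Here $R=7^r$, and all vertices of $U$ have the same degree. A labeling $a:U\cup V\to[R]$ satisfies the edge $e=(u,v)$ if $\pi_e(a(u))=a(v)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-c_0r}$ fraction of the edges.

{\bf Certificates~\cite{NS94,Nisan91}. }
Suppose that a polynomial of degree $D$ is within $1/3$ of $F:\{\pm1\}^R\to\{\pm1\}$ at every input. Then each input has a set of at most $J=36D^4$ coordinates whose values force the value of $F$. Indeed, block sensitivity is at most $6D^2$~\cite{NS94}, and certificate complexity is at most its square~\cite{Nisan91}.

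We choose $r=O(\log D)$ so that $2^{-c_0r}<1/(2J^2)$. Then $R=D^{O(1)}$.

\subsection{The Point Set}
Let $L\subseteq\R^{U\times[R]}$ consist of the vectors $z$ with two properties. First, $\sum_jz_{u,j}$ is the same for all $u$. Second, for all edges $e=(u,v)$ and $e'=(u',v)$ with a common right end, and all $l\in[R]$,
\[
\sum_{j:\pi_e(j)=l}z_{u,j}=\sum_{j:\pi_{e'}(j)=l}z_{u',j}.
\]
For $u\in U$ and $t\in\{\pm1\}^R$, take the vector that equals $t/R$ on $\{u\}\times[R]$ and is zero elsewhere. Let $x(u,t)$ be its orthogonal projection onto $L$. This point is rational, lies in the unit ball, and is linear in $t$. Vectors that define the same functional on $L$ have the same projection. Hence $x_\top:=x(u,\one)$ does not depend on $u$, and
\begin{equation}
x(u,t\circ\pi_e)=x(u',t\circ\pi_{e'})\qquad\text{for all }e,e'\text{ as above and all }t\in\{\pm1\}^R.
\label{eq:fold}
\end{equation}

Let $\mathcal T$ be the set of $t$ within Hamming distance $2D$ of $\one$ or of $-\one$, and let $H=|\mathcal T|$. Then $R^2/2\le H\le2(R+1)^{2D}$. Put $n_0=21|U|H$ and $m=n/n_0$. The data consist of $m$ {\em ordinary} copies of $x(u,t)$ for each $u\in U$ and $t\in\mathcal T$, together with $10n/21$ {\em extra} copies of each of $x_\top$ and $-x_\top$. The size and time bounds follow.

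\subsection{The Satisfiable Case}
Let $a$ be a labeling that satisfies every edge. Set $z_{u,j}=R$ if $j=a(u)$, and $z_{u,j}=0$ otherwise. Then $z\in L$, so $z^Tx(u,t)=t_{a(u)}=\pm1$. Also $\|z\|^2=R^2|U|\le n_0$. The data are symmetric under negation, so each sign occurs $n/2$ times.

\subsection{The Unsatisfiable Case}
Put $\zeta=\frac16(2R+2)^{-2D}$. For large enough $C$ we have $\eta\le\zeta^2/(42H)$. Suppose that a balanced $\sigma$ and a polynomial $P$ of degree at most $D$ satisfy
\begin{equation}
\sum_i(\sigma_i-P(x_i))^2\le\frac{\zeta^2n}{42H}=\frac{\zeta^2m|U|}{2}.
\label{eq:fit}
\end{equation}
We derive a contradiction in three steps.

{\bf Step 1: $P$ separates $x_\top$ from $-x_\top$. }
Each sign of $\sigma$ occurs on at least $n/10-n/21>n/20$ extra copies. If $P(x_\top)$ and $P(-x_\top)$ were both nonnegative or both nonpositive, the left side of~\eqref{eq:fit} would exceed $n/20$. After negating $\sigma$ and $P$ if necessary, we therefore have $P(x_\top)>0>P(-x_\top)$.

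{\bf Step 2: $P$ is nearly Boolean on many entire cubes. }
Call $u$ {\em good} if its ordinary copies contribute at most $\zeta^2m$ to~\eqref{eq:fit}. At least half of $U$ is good. Fix a good $u$, and let $P_u(t)=P(x(u,t))$, a polynomial of degree at most $D$. For each $t\in\mathcal T$, one of the $m$ copies has error at most $\zeta$. Hence $|P_u(t)^2-1|\le3\zeta$ on $\mathcal T$.

Write $P_u^2-1$ as a multilinear polynomial in the variables $(1-t_j)/2\in\{0,1\}$. It has degree at most $2D$, so it has at most $(R+1)^{2D}$ coefficients. By M\"obius inversion, each coefficient is a signed sum of at most $2^{2D}$ values at points of $\mathcal T$. Thus, on the whole cube $\{\pm1\}^R$,
\[
|P_u^2-1|\le3\zeta\,(2R+2)^{2D}=1/2 .
\]
So $F_u=\operatorname{sign}P_u$ is defined everywhere and is within $1/3$ of $P_u$. By Step~1, $F_u(\one)=1$ and $F_u(-\one)=-1$. The certificate bound gives nonempty sets $A_u^+,A_u^-\subseteq[R]$ of size at most $J$ such that $F_u(t)=1$ whenever $t=1$ on $A_u^+$, and $F_u(t)=-1$ whenever $t=-1$ on $A_u^-$.

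{\bf Step 3: the certificates give a labeling. }
Let $e=(u,v)$ and $e'=(u',v)$ be edges, possibly equal, with $u$ and $u'$ good. We claim that $\pi_e(A_u^+)$ meets $\pi_{e'}(A_{u'}^-)$. If not, choose $t$ equal to $1$ on the first set and to $-1$ on the second. Then $P$ is positive at $x(u,t\circ\pi_e)$ and negative at $x(u',t\circ\pi_{e'})$, which contradicts~\eqref{eq:fold}.

Now label each good $u$ by a uniform element of $A_u^+$. For each $v$ with a good neighbor, fix one edge $e'=(u',v)$ with $u'$ good, and label $v$ by the image under $\pi_{e'}$ of a uniform element of $A_{u'}^-$. Make these choices independently, and label the remaining vertices arbitrarily. By the claim, every edge with a good left end is satisfied with probability at least $1/J^2$. These are at least half of all edges. Some labeling therefore satisfies at least a fraction $1/(2J^2)>2^{-c_0r}$ of the edges, which is impossible for an unsatisfiable formula. \qed

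\section{Proof of Proposition~\ref{prop:grid}}
\label{app:grid}
Constants below depend only on $d$, $\ell$ and the kernel. Let $\sigma$ be the sign vector of a bisection. The inequality $\Lambda_\sigma Q\Lambda_\sigma\preceq TQ$ is equivalent to $\Lambda_\sigma Q^{-1}\Lambda_\sigma\preceq TQ^{-1}$. By Lemma~\ref{lem:sign},
\[
\kappa=\max_{y\ne0}\frac{(\sigma y)^TQ^{-1}(\sigma y)}{y^TQ^{-1}y}.
\]
Up to constants, $y^TQ^{-1}y$ is the least value of $\|F\|_{H^\ell}^2$ over functions $F$ that equal $y$ on the grid.

{\bf Upper bounds. }
Any $\sigma$ extends to a smooth function $\chi$ whose derivatives of order $j\le\ell$ are $O(m^j)$. The product rule gives $\|\chi F\|_{H^\ell}^2=O(m^{2\ell})\|F\|_{H^\ell}^2$, so $\kappa=O(m^{2\ell})$. For the coordinate bisection, we can take the derivatives of $\chi$ to be supported in a slab of width $1/m$. By the trace inequality, each derivative of $F$ of order less than $\ell$ has squared $L^2$ norm $O(1/m)\|F\|_{H^\ell}^2$ on that slab. Hence $\kappa=O(m^{2\ell-1})$.

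{\bf Lower bounds. }
Take $y=\one$, which has an interpolant of norm $O(1)$, and let $F$ interpolate $\sigma$. An $\ell$-th difference over consecutive points of a grid line annihilates polynomials of degree less than $\ell$. By the Sobolev embedding and the Bramble--Hilbert lemma~\cite{BS08}, its square is at most $O(m^{d-2\ell})$ times the squared $H^\ell$ seminorm of $F$ on a ball of radius $\ell/m$. These balls have bounded overlap, and the differences of $\sigma$ are integers. So $\kappa=\Omega(m^{2\ell-d}Z)$, where $Z$ is the number of nonzero differences.

If all the differences on a line vanish, then $\sigma$ is a two-valued polynomial of degree less than $\ell$ on that line. For $m\ge2\ell$ it must be constant there. A bisection has variance $1$, so by the Efron--Stein inequality it is nonconstant on at least $m^{d-1}$ axis-parallel lines. Thus $Z\ge m^{d-1}$.

Finally, fix $\Omega(m^d)$ disjoint windows of $\ell+1$ consecutive points. Under independent uniform signs, each window alternates with probability $2^{-\ell}$, and then its difference is nonzero. So $Z=\Omega(m^d)$ except with probability $e^{-\Omega(n)}$. Conditioning on exact balance increases this probability by a factor of at most $n+1$. \qed

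\end{document}
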